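# On the convergence of Weiszfeld's algorithm for a moving service facility in $L^p$, $1<p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Weiszfeld's algorithm, without smoothing or step-size control, for the Weber problem with finitely many demand trajectories in $L^p$, $1<p<2$. The available convergence theorem requires Sobolev data and assumes that the iterates and their limit avoid the singular set of the iteration. We allow arbitrary $L^p$ data. If the optimal solution is unique, we prove that the iterates converge in norm and almost everywhere from every starting function, and we characterize the limit. It is almost surely optimal when the start is random with absolutely continuous finite-dimensional distributions. If the data are not collinear and no demand trajectory is optimal, a suitable Brownian start almost surely gives an error at most $\exp(-q^\alpha)$ for all large iteration numbers $q$, where $\alpha>0$ depends on the instance. In contrast, when the optimum is unique, a start that is generic in the sense of Baire converges to it but violates any rate prescribed in advance.

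**Key words:** Location, dynamic Weber problem, Weiszfeld algorithm, rate of convergence

## 1 Introduction

The Weber problem asks for a point whose weighted sum of distances to given demand points is minimal. Its classical solution method, due to Weiszfeld (1937), stops if an iterate falls on a demand point. Kuhn (1973) proved that this is the only obstacle to convergence for Euclidean distances. The exceptional starting points were studied further by Chandrasekaran and Tamir (1989) and Brimberg (2003); see Beck and Sabach (2015) for a survey.

For $\ell_p$ distances with $p<2$, each coordinate can be stopped separately. Brimberg and Love (1992, 1993) obtained local rates and proved global convergence when this does not happen. Brimberg and Chen (1998) showed that the bad starting points in $\mathbb R^N$ have measure zero.

Eckhardt (1980) applied the method to variational problems in Banach spaces. Puerto and Rodríguez-Chía (1999) extended it to the location of a moving facility, where the demand points are trajectories in $L^p(I,\mathbb R^N)$. For $p=1$ and $p=2$ their iteration reduces to finite-dimensional ones. For $1<p<2$, their Theorem 5.2 states strong convergence to an optimal solution under three hypotheses:

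1. the demand functions and the starting function belong to $W^{1,p}$;
2. no coordinate of an iterate agrees with that of a demand function on a set of positive measure;
3. the same is true of the limit.

The Sobolev hypothesis is retained in Puerto and Rodríguez-Chía (2006), which treats more general objective functions.

Another line of work removes the singularities by changing the iteration. Examples are Morris and Verdini (1979) and Rodríguez-Chía and Valero-Franco (2013) in location theory, and Diening et al. (2020) and Storn (2026) for related reweighted least squares methods. These results do not cover the singular iteration.

In this paper we keep the original algorithm and obtain the following results.

* Hypotheses 1 and 3 are unnecessary. If the optimum is unique, the algorithm converges from every starting function, even when hypothesis 2 fails, and we determine exactly when the limit is optimal (Theorem 5.1).
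* Hypothesis 2 holds almost surely, on every instance, for random starts with absolutely continuous finite-dimensional distributions (Theorem 5.2). This is a function-space counterpart of the theorem of Brimberg and Chen.
* If the data are not collinear and no demand function is optimal, a suitable Brownian start almost surely reaches accuracy $\varepsilon$ in a number of iterations polynomial in $\log(1/\varepsilon)$ (Theorem 5.3). Hypothesis 2 alone implies no rate (Proposition 5.1).

The main difficulty is that the non-optimal fixed points of the iteration need not be isolated, and compactness of the iterates is not known in advance. The argument of Puerto and Rodríguez-Chía (1999) uses a compact Sobolev embedding, which requires a bound on the iterates in $W^{1,p}$, whereas the bound established there is in $L^p$. We work instead with the vector of distances to the demand functions. A late excursion of length $\varepsilon$ of this vector forces an inequality $\varepsilon^2\le C\varepsilon^{p/(p-1)}$, which is impossible for small $\varepsilon$.

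Section 2 presents the model and a convexity estimate. Section 3 describes the algorithm, and Section 4 collects its basic properties. Section 5 contains the convergence theorems and an example showing that uniqueness cannot be dropped. Section 6 gives conclusions.

## 2 The model

Throughout, $1<p<2$ and $p'=p/(p-1)>2$. Let $I$ be a bounded interval. We identify $Y_p=L^p(I,\mathbb R^N)$ with $L^p(\Omega,\mu)$, where $\Omega=I\times\{1,\dots,N\}$ and $\mu$ is Lebesgue measure on each copy of $I$. Its norm is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the pairing with $L^{p'}$. On $\mathbb R^m$ we write $|\cdot|$ for the maximum norm. The letters $c,C$ denote positive constants that may change from line to line.

Given a set $A=\{a_1,\dots,a_m\}\subset Y_p$ of $m\ge2$ distinct demand functions and weights $\omega_i>0$, the problem is

$$F^*=\min_{x\in Y_p}F(x),\qquad F(x)=\sum_{i=1}^m\omega_i\|x-a_i\|. \tag{P}$$

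We call $A$ *collinear* if it lies on a line of $Y_p$. Problem (P) has an optimal solution, which is unique if $A$ is not collinear (Puerto and Rodríguez-Chía 1999, Section 2). Put

$$A(t)=\{a_1(t),\dots,a_m(t)\},\qquad \underline a=\min_i a_i,\qquad R=\max_i a_i-\underline a,$$

$$\Omega_+=\{R>0\},\qquad H=\{x\in Y_p:\underline a\le x\le\underline a+R\}.$$

Truncation shows that all optimal solutions belong to $H$. With $\phi(s)=\operatorname{sign}(s)|s|^{p-1}$, the derivative of $F$ at $x\notin A$ is

$$F'(x)=\sum_i\lambda_i(x)\phi(x-a_i),\qquad \lambda_i(x)=\omega_i\|x-a_i\|^{1-p}.$$

To measure the convexity of $F$ at $x$ we use

$$\varrho(x)=\inf_{h\ne0}\ \max_i\ \operatorname{dist}(a_i,\,x+\mathbb Rh).$$

**Lemma 2.1.** *There is $c_0>0$ such that, for all $x\in H\setminus A$ and $y\in H$,*

$$F(y)\ge F(x)+\langle F'(x),y-x\rangle+c_0\,\varrho(x)^2\|y-x\|^2 .$$

*Proof:* Unit vectors $u,v$ of $L^p$ satisfy $\|u+v\|^2+(p-1)\|u-v\|^2\le4$ (see Ball et al. 1994). Hence

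$$1+\langle\phi(u),v\rangle\le\|u+v\|\le2-\tfrac{p-1}4\|u-v\|^2 .$$

Let $h=y-x\neq0$, $X=x-a_i$ and $Y=y-a_i$, so that $\|X\|,\|Y\|\le\|R\|$. Taking $u=X/\|X\|$ and $v=Y/\|Y\|$ gives

$$\|Y\|-\|X\|-\langle\phi(u),h\rangle\ge\frac{p-1}{4\|Y\|}\,\bigl\|Y-\|Y\|u\bigr\|^2\ge\frac{p-1}{4\|R\|}\operatorname{dist}(h,\mathbb RX)^2. \tag{1}$$

If $Y=0$, the first and last members of (1) both vanish.

Write $\operatorname{dist}(h,\mathbb RX)=\|h-\theta X\|=\eta\|h\|$. We claim that $\operatorname{dist}(X,\mathbb Rh)\le2\eta\|X\|$. This is clear if $\eta\ge1/2$. Otherwise $|\theta|\,\|X\|\ge\|h\|/2$, and so $\|X-h/\theta\|\le2\eta\|X\|$. Consequently $\eta\ge\varrho(x)/(2\|R\|)$ for at least one $i$. Multiplying (1) by $\omega_i$ and summing completes the proof. □

**Lemma 2.2.** *If $x_k\in H$ and $\varrho(x_k)\to0$, then $A$ is collinear and a subsequence of $(x_k)$ converges in norm to a point of the line containing $A$.*

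*Proof:* Choose lines $\ell_k\ni x_k$ and points $a_{ik}\in\ell_k$ with $a_{ik}\to a_i$. Since $a_1\neq a_2$, any bounded sequence $y_k\in\ell_k$ can eventually be written as $a_{1k}+\theta_k(a_{2k}-a_{1k})$ with $\theta_k$ bounded. It therefore has a subsequence converging to a point of the line through $a_1$ and $a_2$. Apply this to $y_k=a_{ik}$ and to $y_k=x_k$. □

## 3 The dynamic Weiszfeld algorithm

For $a\in\mathbb R^m$, $\lambda\in(0,\infty)^m$ and $s\in\mathbb R$, define

$$f_\lambda(s)=\frac1p\sum_i\lambda_i|s-a_i|^p,\qquad G_\lambda(s)=f_\lambda'(s)=\sum_i\lambda_i\phi(s-a_i),$$

$$D_\lambda(s)=\sum_i\lambda_i|s-a_i|^{p-2},\qquad \tau_\lambda(s)=s-\frac{G_\lambda(s)}{D_\lambda(s)}.$$

Here $D_\lambda(a_i)=\infty$, so $\tau_\lambda(a_i)=a_i$. At every other point $\tau_\lambda(s)$ is the convex combination

$$\tau_\lambda(s)=\frac{\sum_i\lambda_i|s-a_i|^{p-2}a_i}{\sum_i\lambda_i|s-a_i|^{p-2}}. \tag{2}$$

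At $t\in\Omega$ these functions are taken with $a=(a_1(t),\dots,a_m(t))$, and we write $\tau_{\lambda,t}$ when needed. The algorithm of Puerto and Rodríguez-Chía (1999) is

$$x^{q+1}=T(x^q),\qquad T(x)(t)=\tau_{\lambda(x),t}(x(t)).$$

For $x\in A$ we set $\lambda(x)=(1,\dots,1)$, which gives $T(x)=x$. We abbreviate $\lambda^q=\lambda(x^q)$. Note that $T$ maps $Y_p$ into $H$, and that $F'(x)=G_{\lambda(x)}(x)$ for $x\notin A$.

**Definition 3.1.** *The captured set of $x^0$ is $Z=\bigcup_{q\ge0}Z_q$, where $Z_q=\{t\in\Omega_+:x^q(t)\in A(t)\}$. The starting function $x^0$ is regular if $\mu(Z)=0$.*

For $t\in Z_q$, the value $x^q(t)$ never changes again. Hypothesis 2 of the Introduction implies that $x^0$ is regular.

## 4 Properties of the iteration

The scalar inequalities below are standard; see for instance Diening et al. (2020).

**Lemma 4.1.**

i) *$\tau_\lambda(s)$ is jointly continuous in $(\lambda,a,s)$. Its fixed points are $a_1,\dots,a_m$ and the unique zero of $G_\lambda$.*

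ii) *If $D_\lambda(s)<\infty$, then $f_\lambda(s+v)\le f_\lambda(s)+G_\lambda(s)v+\frac12D_\lambda(s)v^2$ for all $v$.*

iii) *For $v\ne0$,*

$$p-1\le\frac{|G_\lambda(s+v)-G_\lambda(s)|}{|v|\sum_i\lambda_i(|s-a_i|+|v|)^{p-2}}\le6 .$$

iv) *If the $a_i$ are not all equal, $\tau_\lambda$ is not constant on any nondegenerate interval.*

*Proof:* i) Continuity at points with $s=a_j$ follows from $|\tau_\lambda(s)-s|\le|G_\lambda(s)|\,|s-a_j|^{2-p}/\lambda_j$. The remaining assertions are immediate.

ii) Concavity of $r\mapsto r^{p/2}$ gives $|u+v|^p\le|u|^p+\frac p2|u|^{p-2}(2uv+v^2)$ for $u\neq0$. Apply this with $u=s-a_i$.

iii) Integration of $\phi'$ gives $|\phi(u+v)-\phi(u)|\ge(p-1)(|u|+|v|)^{p-2}|v|$, and all these increments have the sign of $v$. If $|v|\le|u|/2$, the increment is at most $(|u|/2)^{p-2}|v|$ in absolute value, and $|u|/2\ge(|u|+|v|)/3$. Otherwise it is at most $2|v|^{p-1}$, and $|v|\ge(|u|+|v|)/3$.

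iv) By analyticity, $\tau_\lambda$ would be constant on a whole component of $\mathbb R\setminus\{a_1,\dots,a_m\}$. By continuity, the constant would equal each finite endpoint of that component. This is impossible for a bounded component. It is also impossible for an unbounded one, because (2) lies strictly between $\min a_i$ and $\max a_i$. □

The next inequality is a quantitative form of the descent property of Brimberg and Love (1993) and Puerto and Rodríguez-Chía (1999).

**Proposition 4.1.** *The map $T$ is continuous on $Y_p$. For $x\notin A$ and $\lambda=\lambda(x)$,*

$$F(x)-F(Tx)\ge\frac12\int\frac{G_\lambda(x)^2}{D_\lambda(x)}\,d\mu. \tag{3}$$

*For every $x^0$, we have $x^{q+1}-x^q\to0$ almost everywhere and in norm.*

*Proof:* Continuity outside $A$ follows from Lemma 4.1 i), by dominated convergence along a.e. convergent subsequences. For $x\notin A$ we have

$$|Tx-x|\le|x-a_j|+\sum_{i\ne j}\frac{\lambda_i}{\lambda_j}|x-a_i|^{p-1}|x-a_j|^{2-p}.$$

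By Hölder's inequality, the right side tends to zero in norm as $x\to a_j$. Thus $T$ is continuous at $a_j$ as well.

For $r\ge0$ and $d>0$ we have $r\le d+(r^p-d^p)/(pd^{p-1})$. Hence

$$F(y)\le F(x)+\int\bigl(f_\lambda(y)-f_\lambda(x)\bigr)d\mu .$$

Taking $y=Tx$ and using Lemma 4.1 ii) proves (3).

If $x\in H\setminus A$, then $D_\lambda(x)\ge\omega_1\|R\|^{1-p}R^{p-2}$ on $\Omega_+$. Summing (3) therefore gives

$$\int_{\Omega_+}R^{p-2}\sum_{q\ge1}(x^{q+1}-x^q)^2\,d\mu<\infty .$$

So the increments tend to zero a.e. They are bounded by $R$ for $q\geq1$, and hence also tend to zero in norm. □

## 5 The convergence of the algorithm

### 5.1 Arbitrary starting functions

**Theorem 5.1.** *Let $1<p<2$, and let $A\subset Y_p$ and $x^0\in Y_p$ be arbitrary. At least one of the following holds.*

a) *The iterates converge in norm and almost everywhere to a function $\bar x$ that minimizes $F$ over $\{y\in Y_p:y=\bar x\text{ a.e. on }Z\}$.*

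b) *The set $A$ is collinear, (P) has infinitely many optimal solutions, and $F(x^q)\to F^*$.*

*In particular, $F(x^q)\to F^*$ for every regular $x^0$. If (P) has a unique optimal solution $x^*$, then* a) *holds for every $x^0$, and $\bar x=x^*$ if and only if $\bar x=x^*$ a.e. on $Z$. This condition is satisfied whenever $x^0$ is regular.*

*Proof:* The last assertions follow directly from the alternative. If some iterate belongs to $A$, then the sequence is eventually constant, $Z=\Omega_+$ up to a null set, and a) holds. Assume that this does not happen, and put

$$d^q=(\|x^q-a_1\|,\dots,\|x^q-a_m\|).$$

We use the classical fact that a bounded sequence in a finite-dimensional space whose increments tend to zero has a connected set of cluster points (see Ostrowski 1966). By Proposition 4.1 it applies to $(d^q)$, and to $(x^q(t))$ for a.e. $t$.

*Case 1: $(d^q)$ does not converge.* Then it has infinitely many cluster points. A cluster point whose $j$-th entry vanishes is the distance vector of $a_j$, so infinitely many cluster points have only positive entries. Fix one of them, $\bar d=\lim_k d^{n_k}$, and put $\bar\lambda_i=\omega_i\bar d_i^{\,1-p}$ and $u_k=x^{n_k}$. We claim that

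$$\liminf_k\varrho(u_k)=0. \tag{4}$$

Suppose instead that $\varrho(u_k)\ge\varrho_0>0$ for large $k$. Let $\varepsilon>0$ be smaller than $\frac12\min_i\bar d_i$ and than the distance from $\bar d$ to some other cluster point. Constants below do not depend on $\varepsilon$.

For large $k$, let $n_k'+1$ be the first index $q>n_k$ with $|d^q-\bar d|>\varepsilon$, and put $v_k=x^{n_k'}$. Then

$$|\lambda^q-\bar\lambda|\le C\varepsilon\quad(n_k\le q\le n_k'),\qquad\liminf_k\|v_k-u_k\|\ge\varepsilon .$$

Since $F(x^q)$ converges, $F(v_k)-F(u_k)\to0$. Lemma 2.1 gives

$$\liminf_k\int|F'(u_k)|\,|v_k-u_k|\,d\mu\ge c_0\varrho_0^2\varepsilon^2. \tag{5}$$

We now show that, for a.e. $t$,

$$\limsup_k|F'(u_k)(t)|\,|v_k(t)-u_k(t)|\le C\varepsilon^{p'}R(t)^p. \tag{6}$$

Fix $t$ at which the increments tend to zero. Pass to a subsequence that attains the upper limit and along which $u_k(t)\to u$ and $v_k(t)\to v$. The left side of (6) is then $|G_{\bar\lambda}(u)|\,|v-u|$, and $u$ is a fixed point of $\tau_{\bar\lambda}$. By Lemma 4.1 i), we need only consider the case $u=a_j(t)$ and $v\ne u$.

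Let $s\notin A(t)$ lie strictly between $u$ and $v$. Since the increments vanish, there are $q_k\in[n_k,n_k']$ with $x^{q_k}(t)\to s$. If $\lambda$ is a cluster point of $(\lambda^{q_k})$, then $\tau_\lambda(s)=s$, so $G_\lambda(s)=0$. As $|\lambda-\bar\lambda|\le C\varepsilon$, it follows that

$$|G_{\bar\lambda}(s)|\le C\varepsilon R(t)^{p-1}.$$

By continuity this bound holds also at $u$ and $v$. The $j$-th term in Lemma 4.1 iii) now yields

$$(p-1)\bar\lambda_j|v-u|^{p-1}\le|G_{\bar\lambda}(v)-G_{\bar\lambda}(u)|\le C\varepsilon R(t)^{p-1}.$$

Thus $|v-u|\le C\varepsilon^{1/(p-1)}R(t)$. Multiplying by the bound on $|G_{\bar\lambda}(u)|$ proves (6).

The integrands in (5) are bounded by $CR^p$. Fatou's lemma for upper limits therefore gives $c_0\varrho_0^2\varepsilon^2\le C\varepsilon^{p'}$. This is false for small $\varepsilon$, because $p'>2$. Hence (4) holds.

By Lemma 2.2, $A$ is collinear and a subsequence of $(u_k)$ converges to a point $y$ of its line. The distance vector of $y$ is $\bar d$, so $y\notin A$. Proposition 4.1 gives $Ty=y$. Each $|y-a_i|$ is a positive multiple of $R$, so $y(t)\notin A(t)$ a.e. on $\Omega_+$. Therefore $F'(y)=0$, and $y$ is optimal. Different choices of $\bar d$ give different optimal solutions, and $F(x^q)$ is monotone. This proves b).

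*Case 2: $d^q\to\bar d$ with all $\bar d_i>0$.* Then $\lambda^q\to\bar\lambda\in(0,\infty)^m$. For a.e. $t$, the cluster set of $(x^q(t))$ is connected and consists of fixed points of $\tau_{\bar\lambda,t}$, so it is a single point $\bar x(t)$. Dominated convergence gives $x^q\to\bar x$ in norm, and $\lambda(\bar x)=\bar\lambda$.

We apply Kuhn's repulsion argument at each such $t\in\Omega_+\setminus Z$. If $G_{\bar\lambda}(\bar x(t))\ne0$, then $\bar x(t)=a_j(t)$ for some $j$. The positive numbers $r_q=|x^q(t)-a_j(t)|$ tend to zero, and $D_{\lambda^q}(x^q(t))\le Cr_q^{p-2}$ for large $q$. Hence eventually

$$r_{q+1}\ge cr_q^{2-p}-r_q\ge2r_q,$$

a contradiction. Since $F'(\bar x)$ also vanishes where $R=0$, it vanishes a.e. outside $Z$. Convexity gives a).

*Case 3: $d_j^q\to0$ for some $j$.* After a translation, $a_j=0$ and $x^q\to0$ in norm. Now $\lambda_j^q\to\infty$, while $\lambda_i^q\to\bar\lambda_i=\omega_i\|a_i\|^{1-p}$ for $i\ne j$.

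If a subsequence of $(x^q(t))$ tends to $s\notin A(t)$, then by (2) the subsequent iterates tend to $0\ne s$. This is excluded wherever the increments vanish. So for a.e. $t$ the cluster set is a connected subset of $A(t)$. Thus $x^q(t)$ converges a.e., necessarily to $0$.

Let $g=\sum_{i\ne j}\bar\lambda_i\phi(a_i)$. For a.e. $t\notin Z$ with $g(t)\ne0$, the numerator in (2) tends to $g(t)$, and the denominator is $(1+o(1))\lambda_j^q|x^q(t)|^{p-2}$. Therefore

$$|x^{q+1}(t)|=(1+o(1))\,\frac{|g(t)|}{\omega_j}\,\|x^q\|^{p-1}|x^q(t)|^{2-p}.$$

Define $\gamma_0=1$ and $\gamma_{q+1}=\|x^q\|^{p-1}\gamma_q^{2-p}$. This sequence is bounded by $\max\{1,\sup_q\|x^q\|\}$. The numbers $y_q=\log(|x^q(t)|/\gamma_q)$ satisfy

$$y_{q+1}=(2-p)y_q+\log(|g(t)|/\omega_j)+o(1).$$

Hence $|x^q(t)|/\gamma_q\to(|g(t)|/\omega_j)^{1/(p-1)}$. By Fatou's lemma,

$$\liminf_q\frac{\gamma_{q+1}}{\gamma_q}=\liminf_q\Bigl(\frac{\|x^q\|}{\gamma_q}\Bigr)^{p-1}\ge\frac{\|g\|_{L^{p'}(\Omega\setminus Z)}}{\omega_j}.$$

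Boundedness of $(\gamma_q)$ forces $\|g\|_{L^{p'}(\Omega\setminus Z)}\le\omega_j$. For every $h$ vanishing on $Z$, convexity now gives

$$F(h)\ge F(0)+\omega_j\|h\|-\langle g,h\rangle\ge F(0).$$

This proves a). □

*Remark 5.1.* The proof works on any $\sigma$-finite measure space. In particular, Theorem 5.1 also holds in the sequence space $\ell_p$.

### 5.2 Random starting functions

The weights $\lambda^q$ depend on the whole starting function. We handle this dependence by treating all possible sequences of weights at once. For $\boldsymbol\lambda=(\lambda^0,\dots,\lambda^{q-1})$, write

$$\tau_{\boldsymbol\lambda,t}=\tau_{\lambda^{q-1},t}\circ\cdots\circ\tau_{\lambda^0,t}.$$

The real field expanded by the function $r\mapsto r^p$, $r>0$, is o-minimal and polynomially bounded (Miller 1994). The map $(\lambda,a,s)\mapsto\tau_\lambda(s)$ is definable in this structure. We need three standard facts about its definable sets, with real parameters allowed (van den Dries and Miller 1996, Section 4).

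* **(O1)** The members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of intervals, possibly degenerate.
* **(O2)** If a definable set $\Sigma\subset\mathbb R^n\times\mathbb R^k$ has finite fibres over $\mathbb R^n$, its projection to $\mathbb R^k$ has dimension at most $n$. In particular, this projection is Lebesgue null when $k>n$.
* **(O3)** (Łojasiewicz inequality.) Let $u,v\ge0$ be continuous definable functions on a compact definable set, with $u=0$ wherever $v=0$. Then $u\le Cv^\vartheta$ for some $C>0$ and $\vartheta\in(0,1)$.

**Theorem 5.2.** *Let $1<p<2$ and let $A\subset Y_p$ be arbitrary. Let $x^0$ be a jointly measurable random function with paths in $Y_p$. Suppose that, for every $k$ and a.e. $(t_1,\dots,t_k)\in\Omega_+^k$, the vector $(x^0(t_1),\dots,x^0(t_k))$ has a density. Then almost surely $x^0$ is regular and $F(x^q)\to F^*$. If (P) has a unique optimal solution $x^*$, then almost surely $x^q\to x^*$ in norm and almost everywhere.*

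*Proof:* By Lemma 4.1 iv) and (O1), the map $\tau_{\lambda,t}$ is finite-to-one for $t\in\Omega_+$. The same is then true of $\tau_{\boldsymbol\lambda,t}$.

Fix $q$, put $k=qm+1$, and fix $t_1,\dots,t_k\in\Omega_+$. The definable set

$$\Sigma=\{(\boldsymbol\lambda,s)\in(0,\infty)^{qm}\times\mathbb R^k:\ \tau_{\boldsymbol\lambda,t_l}(s_l)\in A(t_l),\ l=1,\dots,k\}$$

has finite fibres over $\boldsymbol\lambda$. By (O2), its projection to $\mathbb R^k$ is null. If all the $t_l$ belong to $Z_q$, then $(x^0(t_1),\dots,x^0(t_k))$ lies in this projection. The iterates are jointly measurable by induction, so

$$\mathbb E\,\mu(Z_q)^k=\int_{\Omega_+^k}\mathbb P(t_1,\dots,t_k\in Z_q)\,d\mu^k=0 .$$

Thus $\mu(Z)=0$ almost surely, and Theorem 5.1 applies. □

For any $u\in Y_p$ and $\varepsilon>0$, the theorem covers $u+\varepsilon B$, where $B$ is an $N$-dimensional Brownian motion on $I$. It also covers the analytic perturbation $u(t)+\varepsilon\sum_n\zeta_nt^n/n!$, where the $\zeta_n$ are independent standard Gaussian vectors. In particular, the regular starting functions are dense in $Y_p$.

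### 5.3 The speed of convergence

We first show that regularity alone gives no rate.

**Proposition 5.1.** *Suppose that (P) has a unique optimal solution $x^*$, and let $\eta_q>0$ tend to zero. For all $x^0$ in a dense $G_\delta$ subset of $Y_p$, the function $x^0$ is regular and $x^q\to x^*$, but*

$$\limsup_q\|x^q-x^*\|/\eta_q=\infty .$$

*Proof:* The function $x\mapsto\mu\{t\in\Omega_+:x(t)\in A(t)\}$ is upper semicontinuous on $Y_p$, as one sees by passing to a.e. convergent subsequences. Since $T$ is continuous, the regular starts form a $G_\delta$ set. This set is dense by Theorem 5.2.

For each integer $k$, the set of starts satisfying $\|x^q-x^*\|\le k\eta_q$ for all $q$ is closed. To see that it has empty interior, choose $a_i\ne x^*$ and change any given start to $a_i$ on a subset of $\{a_i\ne x^*\}$ of small positive measure. All iterates then equal $a_i$ on that subset, so they do not converge to $x^*$. Baire's theorem completes the proof. □

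We now construct a random start that converges quickly. Let $\nu$ be the probability measure $d\nu=R^p\|R\|^{-p}d\mu$. Order $\Omega$ by placing the $N$ copies of $I$ end to end, and put $\theta(t)=\nu\{t':t'\le t\}$. The map $\theta$ carries $\nu$ to Lebesgue measure on $[0,1]$. With $B$ a standard real Brownian motion, define

$$x^0(t)=\underline a(t)+R(t)\,U(\theta(t)),\qquad U(r)=\operatorname{dist}(B(r),2\mathbb Z). \tag{7}$$

The process $U$ is reflected Brownian motion in $[0,1]$. It is Markov, and its transition density over a time $0<r\le1$ is at most $2r^{-1/2}$. The start (7) satisfies the hypothesis of Theorem 5.2.

**Theorem 5.3.** *Let $1<p<2$. Suppose that $A\subset Y_p$ is not collinear and that the optimal solution $x^*$ does not belong to $A$. There is $\alpha>0$, depending only on the instance, such that the iterates started at (7) almost surely satisfy*

$$\|x^q-x^*\|\le\exp(-q^\alpha)\quad\text{for all sufficiently large }q .$$

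*If in addition $\operatorname{dist}(x^*(t),A(t))\ge b_0R(t)$ a.e. for some $b_0>0$, the bound can be replaced by $\exp(-cq)$ for some $c>0$.*

The condition $x^*\notin A$ can be checked beforehand, since $a_j$ is optimal exactly when

$$\Bigl\|\sum_{i\ne j}\omega_i\|a_j-a_i\|^{1-p}\phi(a_j-a_i)\Bigr\|_{p'}\le\omega_j .$$

For the proof we normalize the problem. Restrict to $\Omega_+$, replace each $x\in H$ by $(x-\underline a)/R$, and replace $\mu$ by $\nu$. This divides all distances by $\|R\|$ and commutes with $T$. Lemma 2.1 and Proposition 4.1 remain valid. We may therefore assume that

$$\min A(t)=0,\qquad\max A(t)=1,\qquad x^0(t)=U(\theta(t)).$$

The first lemma limits how close an iterate can come to a demand value. For integers $L\geq m$, let $\Lambda_L=\{\lambda:\sum_i\lambda_i=1,\ \min_i\lambda_i\ge1/L\}$.

**Lemma 5.1.** *There is $K=K(m,p)>1$ such that almost surely, for every $L$ and all sufficiently large $q$,*

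$$\sup_{\boldsymbol\lambda\in\Lambda_L^q}\ \nu\bigl\{t:\operatorname{dist}\bigl(\tau_{\boldsymbol\lambda,t}(x^0(t)),A(t)\bigr)\le\exp(-K^q)\bigr\}\le e^{-q}.$$

*Proof:* Let $\lambda,\lambda'$ range over the closed simplex, $s,s'$ over $[0,1]$, and $a$ over the vectors with minimum $0$ and maximum $1$. Write $\underline\lambda=\min_i\lambda_i$. Apply (O3) to the two pairs

$$u=\underline\lambda\,\underline\lambda'\,|\tau_\lambda(s)-\tau_{\lambda'}(s')|,\qquad v=|s-s'|+|\lambda-\lambda'|,$$

$$u=\underline\lambda\,|s-s'|,\qquad v=\underline\lambda\,\operatorname{osc}_{[s,s']}\tau_\lambda .$$

Each product is defined as zero when one of its factors $\underline\lambda,\underline\lambda'$ vanishes. The functions are then continuous, and Lemma 4.1 iv) gives the required inclusion of zero sets for the second pair. We obtain $\vartheta=\vartheta(m,p)\in(0,1)$ such that, for $\lambda,\lambda'\in\Lambda_L$,

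$$|\tau_\lambda(s)-\tau_{\lambda'}(s')|\le C(|s-s'|+|\lambda-\lambda'|)^\vartheta,\qquad|s-s'|\le C\bigl(\operatorname{osc}_{[s,s']}\tau_\lambda\bigr)^\vartheta .$$

In this proof $C$ depends only on $m,p,L$.

By (O1) and the second inequality, the preimage in $[0,1]$ under $\tau_\lambda$ of an interval of length $\ell$ consists of at most $k=k(m,p)$ intervals, each of length at most $C\ell^\vartheta$. Since $\sum_l\vartheta^l<\infty$, induction gives the following bounds for $\boldsymbol\lambda,\boldsymbol\lambda'\in\Lambda_L^q$, with constants independent of $q$:

$$\sup_{s\in[0,1]}|\tau_{\boldsymbol\lambda,t}(s)-\tau_{\boldsymbol\lambda',t}(s)|\le C\max_l|\lambda^l-\lambda'^{\,l}|^{\vartheta^q}, \tag{8}$$

$$\operatorname{Leb}\{s\in[0,1]:\operatorname{dist}(\tau_{\boldsymbol\lambda,t}(s),A(t))\le2\ell\}\le Ck^q\ell^{\vartheta^q}. \tag{9}$$

Take $K=2/\vartheta$ and $\ell=\exp(-K^q)$. The right side of (9) becomes $\eta=Ck^q\exp(-2^q)$. For fixed $\boldsymbol\lambda$, let $S_t$ be the set in (9), and put

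$$X_{\boldsymbol\lambda}=\nu\{t:U(\theta(t))\in S_t\}.$$

We use the moment argument of Khas'minskii (1959). Ordering the times and applying the Markov property gives

$$\mathbb E X_{\boldsymbol\lambda}^j\le j!\int_{0=r_0<r_1<\dots<r_j\le1}\ \prod_{l=1}^j\frac{2\eta}{\sqrt{r_l-r_{l-1}}}\,dr_1\cdots dr_j\le j!\,(4\eta)^j .$$

Hence $\mathbb E\exp(X_{\boldsymbol\lambda}/(8\eta))\le2$. For large $q$, it follows that

$$\mathbb P(X_{\boldsymbol\lambda}>e^{-q})\le2\exp\bigl(-\exp(2^{q-1})\bigr).$$

Choose a net in $\Lambda_L^q$ of mesh $(\ell/C)^{\vartheta^{-q}}$, with $C$ as in (8). It can be taken to have at most $\exp(e^{C'q})$ points. By the union bound and the Borel–Cantelli lemma, almost surely $X_{\boldsymbol\lambda}\le e^{-q}$ at all net points for all large $q$. By (8), the set in the statement, for any $\boldsymbol\lambda$, is contained in the set defining $X_{\boldsymbol\lambda'}$ for a nearest net point $\boldsymbol\lambda'$. There are only countably many $L$, so the lemma follows. □

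The second lemma is deterministic. It shows that approaches of the size allowed by Lemma 5.1 delay the iteration by at most a constant factor.

**Lemma 5.2.** *Fix $\lambda^*\in(0,\infty)^m$ and $K>1$. There is an integer $C_0=C_0(p,\lambda^*,K)\geq1$ with the following property. Let $a\in[0,1]^m$, let $z$ be the zero of $G_{\lambda^*}$, and put $\delta(s)=\min_i|s-a_i|$ and $b=\delta(z)$. Let $n\ge1$ and $e^{-n}\le\varepsilon\le\frac1{10}\min_i\lambda_i^*$. Suppose that $s_n\in[0,1]$ and that, for all $q\ge n$,*

$$s_{q+1}=\tau_{\lambda^q}(s_q),\qquad|\lambda^q-\lambda^*|\le\varepsilon,\qquad\delta(s_q)\ge\exp(-K^q).$$

*Then $|s_q-z|\le\max\{b/2,\ C_0\varepsilon^{1/(p-1)}\}$ for all $q\ge C_0n$.*

*Proof:* All constants, including those implicit in $\asymp$, depend only on $p,\lambda^*,K$. Write $G_*=G_{\lambda^*}$, $D_*=D_{\lambda^*}$ and $V(s)=f_{\lambda^*}(s)-f_{\lambda^*}(z)$. For $h=|s-z|$, Lemma 4.1 iii) and integration give

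$$|G_*(s)|\asymp(b+h)^{p-2}h,\qquad V(s)\asymp(b+h)^{p-2}h^2. \tag{10}$$

Also $D_{\lambda^q}(s)\asymp D_*(s)\asymp\delta(s)^{p-2}$, and $|G_{\lambda^q}-G_*|\le m\varepsilon$ on $[0,1]$.

The function $(b+h)^{p-2}h^2$ is nondecreasing after division by $h^p$ and nonincreasing after division by $h^2$. Hence there is $C_1\ge1$ such that, for $0<\kappa\le1$,

$$V(s')\le\kappa V(s)\quad\Longrightarrow\quad|s'-z|\le C_1\kappa^{1/2}|s-z|. \tag{11}$$

Put $h_q=|s_q-z|$, $\delta_q=\delta(s_q)$ and $\Delta_q=s_{q+1}-s_q$. Let

$$r=\max\{\beta b,\ M\varepsilon^{1/(p-1)}\},$$

where $\beta$ is fixed below and $M\geq1$ is then taken sufficiently large in terms of $\beta$.

*Step 1: once $h_q\le r$, the asserted bound holds at all later times.* Suppose first that $h_q\le r$. By (10) and $\delta_q\le b+h_q$,

$$|\Delta_q|\le C\bigl(h_q+\varepsilon(b+h_q)^{2-p}\bigr)\le Cr\bigl(1+M^{1-p}(1+1/\beta)^{2-p}\bigr).$$

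For large $M$ this gives $h_{q+1}\le C_2r$, with $C_2\ge1$ independent of $\beta$ and $M$. We fix $\beta=1/(2C_1C_2)$.

Suppose next that $h_q>r$. Then $b+h_q\le(1+1/\beta)h_q$, so for large $M$,

$$|G_*(s_q)|\ge ch_q^{p-1}\ge4m\varepsilon .$$

It follows that $\Delta_q=-\zeta\, G_*(s_q)/D_*(s_q)$ for some $\zeta\in[\frac12,\frac32]$. Lemma 4.1 ii) gives $V(s_{q+1})\le V(s_q)-\frac14|G_*(s_q)|\,|\Delta_q|$, and convexity gives $V(s_q)\le|G_*(s_q)|h_q$. With $\xi_q=|\Delta_q|/h_q$, we obtain

$$V(s_{q+1})\le(1-\xi_q/4)V(s_q),\qquad\xi_q\ge c_1(\delta_q/h_q)^{2-p}. \tag{12}$$

Thus $V$ decreases as long as $h_q>r$. By (11), after any index with $h_q\le r$ all errors are at most

$$C_1C_2r=\max\{b/2,\ C_1C_2M\varepsilon^{1/(p-1)}\}.$$

*Step 2: the inequality $h_q\le r$ occurs by time $Cn$.* Suppose that $h_q>r$ for $n\le q\le n'$. Put $\gamma=(3-p)/2\in(2-p,1)$. Choose $0<\sigma\le1/e$ so that $c_1\xi^{2-p}\ge\xi^\gamma$ for $0<\xi\le\sigma$. Call an index $q\in[n,n']$ *fast* if $\xi_q\ge\sigma$, and *slow* otherwise.

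By (11), (12) and $r\ge e^{-n/(p-1)}$, there are at most $Cn$ fast indices.

At a slow index we have

$$\delta_q<|\Delta_q|<h_q/2. \tag{13}$$

Indeed, $\delta_q\ge|\Delta_q|$ and (12) would imply $\xi_q\ge\xi_q^\gamma>\xi_q$.

If $a_i$ is nearest to $s_q$ at a slow index, then $h_q/2<|a_i-z|<3h_q/2$. So the errors at two slow indices with the same nearest $a_i$ differ by a factor less than $3$. By (11) and (12), at most $C$ fast indices lie between them. As there are $m$ possible values of $i$, the slow indices form a bounded number of runs of consecutive integers.

Within such a run, $s_q$ moves monotonically towards $z$. Therefore at most $m$ of its steps cross a demand value. Deleting these steps from all runs leaves a bounded number of blocks of consecutive indices.

Let $q$ and $q+1$ belong to one block. No demand value lies between $s_q$ and $s_{q+2}$, so $\delta_{q+1}\ge\min\{|\Delta_q|,|\Delta_{q+1}|\}$. By (13) at $q+1$, this means $\delta_{q+1}\ge|\Delta_q|$. Since $h_{q+1}\le h_q$, (12) gives

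$$\xi_{q+1}\ge c_1\xi_q^{2-p}\ge\xi_q^\gamma .$$

If a block starts at $q$, then $\xi_q>\delta_q\ge\exp(-K^q)$, because $h_q\le1$. If it also contains $q+l$, then

$$e^{-1}>\xi_{q+l}\ge\exp(-\gamma^lK^q),$$

and hence $l<q\log K/\log(1/\gamma)$.

Each of the boundedly many blocks thus multiplies the index by at most a constant, and at most $Cn$ indices lie outside the blocks. Consequently $n'\le Cn$. Together with Step 1, this proves the lemma. □

*Proof of Theorem 5.3:* By Theorem 5.2, almost surely no iterate belongs to $A$ and $x^q\to x^*$. Thus $\lambda^q\to\lambda^*=\lambda(x^*)$. Rescaling a weight vector does not change $\tau$, and the vectors $\lambda^q$, rescaled to have sum one, all lie in some $\Lambda_L$. By Lemma 5.1, the sets

$$W_n=\{t:\operatorname{dist}(x^q(t),A(t))<\exp(-K^q)\text{ for some }q\ge n\}$$

almost surely satisfy $\nu(W_n)\le2e^{-n}$ for large $n$. Fix such a realization.

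Put $E_q=F(x^q)-F^*$. Since $F'(x^*)=0$, and $\varrho(x^*)>0$ by Lemma 2.2, Lemma 2.1 gives

$$\|x^q-x^*\|^2\le CE_q. \tag{14}$$

As $(E_q)$ is nonincreasing, for large $n$ and all $q\ge n$ we have

$$|\lambda^q-\lambda^*|\le\varepsilon_n:=C\sqrt{E_n}+e^{-n}.$$

Define the following functions of $t$:

$$h_q=|x^q-x^*|,\qquad b=\min_i|x^*-a_i|,\qquad V_q=f_{\lambda^*}(x^q)-f_{\lambda^*}(x^*),$$

and $G_q=G_{\lambda^q}(x^q)$, $D_q=D_{\lambda^q}(x^q)$. For a.e. $t$, the value $x^*(t)$ is the zero of $G_{\lambda^*}$, so (10) applies, and Lemma 5.2 applies outside $W_n$.

By convexity, $E_q\le\int|G_q|h_q\,d\nu$. We split this integral according to whether $h_q\le b/2$. The first part is treated by the energy comparison used by Diening et al. (2020) for the relaxed Kačanov iteration.

Taylor expansion at the positive distances $\|x^*-a_i\|$, together with (14), gives for large $q$

$$\int V_q\,d\nu=\frac1p\sum_i\lambda_i^*\bigl(\|x^q-a_i\|^p-\|x^*-a_i\|^p\bigr)\le E_q+C\|x^q-x^*\|^2\le CE_q .$$

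On $\{0<h_q\le b/2\}$ we have $D_qh_q^2\le Cb^{p-2}h_q^2\le CV_q$, by (10). The Cauchy–Schwarz inequality and (3) therefore yield

$$\int_{h_q\le b/2}|G_q|h_q\,d\nu\le C\sqrt{(E_q-E_{q+1})E_q}\le\tfrac12E_q+C(E_q-E_{q+1}).$$

For the second part, let $n$ be large and $q\ge C_0n$. On $\{h_q>b/2\}\setminus W_n$, Lemma 5.2 gives $h_q\le C_0\varepsilon_n^{1/(p-1)}$. On this set we then have $|G_q|\le Ch_q^{p-1}+m\varepsilon_n\le C\varepsilon_n$. On $W_n$ the integrand is bounded. Thus

$$\int_{h_q>b/2}|G_q|h_q\,d\nu\le C\bigl(e^{-n}+\varepsilon_n^{p'}\bigr).$$

Combining the two parts, we find $c\in(0,1)$ such that

$$E_{q+1}\le(1-c)E_q+C\bigl(e^{-n}+\varepsilon_n^{p'}\bigr),\qquad q\ge C_0n .$$

Iterating $n$ times and writing $J=C_0+1$, we obtain for all large $n$

$$E_{Jn}\le C\bigl(e^{-cn}+E_n^{p'/2}\bigr). \tag{15}$$

Fix $1<\kappa<\min\{p'/2,2\}$. Choose first $Q$ and then $n_0$ so large that (15) holds for $n\geq n_0$, that $E_{n_0}\le e^{-Q}$, and that for all $k\ge0$

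$$C\exp(-Q\kappa^kp'/2)\le\tfrac12\exp(-Q\kappa^{k+1}),\qquad C\exp(-cJ^kn_0)\le\tfrac12\exp(-Q\kappa^{k+1}).$$

Induction in (15) gives $E_{J^kn_0}\le\exp(-Q\kappa^k)$. By monotonicity and (14), the first assertion holds for any $0<\alpha<\log\kappa/\log J$. This bound depends only on $p$ and $\lambda^*$, and not on the realization.

Finally, if $b\ge b_0$ a.e., then for large $n$ and $q\ge C_0n$ the set $\{h_q>b/2\}\setminus W_n$ is null. The term $E_n^{p'/2}$ is then absent from (15), which proves the second assertion. □

We end with an example showing that alternative b) of Theorem 5.1 is needed, even for regular starts.

**Example.** Let $I=[0,1]$, $N=1$, $a_1\equiv0$, $a_2\equiv1$ and $\omega_1=\omega_2=1$. Every constant in $[0,1]$ is optimal. Put $\psi(u)=e^u/(1+e^u)$ and write $x^0=\psi(u^0)$. Formula (2) gives

$$x^q=\psi\bigl((2-p)^qu^0+k_q\bigr),\qquad k_0=0,\qquad k_{q+1}=(2-p)k_q+(p-1)\log\frac{\|x^q\|}{\|1-x^q\|}.$$

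Suppose that $x^0=0$ on a set $S$ with $0<\mu(S)<1$, and that $0<x^0<1$ elsewhere. By dominated convergence, $\|x^q-\psi(k_q)\chi_{I\setminus S}\|\to0$. If $\liminf\|x^q\|>0$, then $(k_q)$ is bounded below and both norms in the recursion stay away from zero. Hence

$$k_{q+1}\le k_q+\frac{p-1}p\log(1-\mu(S))+o(1),$$

which contradicts the lower bound. So $0$ is a norm cluster point of $(x^q)$.

Starts of this kind are dense in $H$. By continuity of $T$, the starts having $0$ as a cluster point form a dense $G_\delta$ subset of $H$. By symmetry the same is true for $1$. The starts with $0<x^0<1$ a.e. form a third dense $G_\delta$ subset, and they are regular. By Baire's theorem, there are regular starts whose iterates have both $0$ and $1$ as cluster points.

## 6 Conclusions

For $1<p<2$, the original dynamic Weiszfeld algorithm needs neither Sobolev data nor an assumption on its limit. When the optimum is unique, it converges from every start, and it fails to solve the problem only if values on a set of positive measure are captured at non-optimal demand values. This event has probability zero for the random starts of Theorem 5.2.

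The rate in Theorem 5.3 concerns the start (7), non-collinear data, and an optimum that is not a demand function. We prove a linear rate only when the optimal trajectory is uniformly separated from the demand values, relative to $R$. Whether the rate is almost surely linear without that separation remains open.
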